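# Distribution-based Search up to Observational Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the search for a program that fits input-output examples, guided by a probabilistic context-free grammar (PCFG). In the framework of Fijalkow et al., the search ends when it outputs the very program drawn from the grammar, and best-first enumeration is optimal. We ask what is optimal when any program with the same outputs ends the search.

Let $\Lambda$ be the loss of square-root sampling on the distribution of outputs, which the algorithm does not know. Let $r\ge1$ be the largest number of arguments of one primitive on which square-root sampling of programs diverges. For every PCFG outside a boundary case, we show that the optimal worst-case loss is $\Theta(\Lambda^{r})$ for deterministic algorithms and $\Theta(\Lambda^{(r+1)/2})$ for randomised ones. Two new algorithms, Mass Search and Batch Sampling, attain these bounds. Every best-first algorithm can have infinite loss while $\Lambda$ is finite, even if it prunes equivalent programs.

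## 1 Introduction

Many program synthesizers work in two stages: a learned model turns the examples into a PCFG, and a search algorithm tries programs until one fits. Fijalkow et al. (2022) gave a theory of the second stage. They draw the target program from the PCFG and call the expected number of tries needed to output it the *loss*. Their Heap Search lists programs by decreasing probability and minimises the loss. Their SQRT Sampling minimises it among memoryless samplers.

A synthesizer, however, can stop at any program that has the right outputs on the examples. Such programs are called *observationally equivalent*. Current best-first algorithms exploit this by keeping only the most likely program of each equivalence class (Ameen and Lelis, 2023; Matricon et al., 2025). They therefore visit classes in the order of their best members. But the chance that a class contains the target is the *total* probability of its members, and this is revealed only gradually, by running programs.

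We ask how small the loss can be when equivalent programs count as solutions. The answer reverses the original picture: best-first search can be infinitely far from optimal, and sampling can be polynomially better than every deterministic algorithm.

**Our contributions:**

- A version of distribution-based search in which the algorithm learns the semantics by evaluating programs.
- Two algorithms, the deterministic Mass Search and the randomised Batch Sampling, both with logarithmic amortised overhead per try. For grammars with one non-terminal and unary primitives, both are within a constant factor of an algorithm that knows the semantics in advance.
- Matching lower bounds for each fixed PCFG outside a boundary case.

## 2 Distribution-based search up to equivalence

A PCFG has an initial non-terminal $S$ and a finite set $R$ of rules $\rho: T\to^{p_\rho} f(T_1,\dots,T_k)$ with $p_\rho>0$. We assume that every non-terminal is reachable from $S$ and that a random derivation has finite expected size. We write $|x|$ for the size of a program $x$, and $\mathcal D(x)$ for the product of the probabilities of its rules. A program *drawn from $\mathcal D$* is a random program generated from $S$.

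Each rule has its own primitive, so a program determines its non-terminal. (If rules share a primitive, our upper bounds apply unchanged, and our lower bounds allow those rules to be interpreted differently.)

A *semantics* gives disjoint countable sets $V_T$ of values and, for each rule, a function $V_{T_1}\times\dots\times V_{T_k}\to V_T$. This defines the value $\mathrm{val}(x)$ of every program. In applications, $\mathrm{val}(x)$ is the tuple of outputs of $x$ on the example inputs. We write $P_T$ for the distribution of the value of a random program generated from $T$, and $P=P_S$.

An algorithm $A$ knows the PCFG but not the semantics. It tries programs $A(1),A(2),\dots$, generated from any non-terminals, and sees the value of each. The target serves only as a stopping test. The loss is

$$\mathcal L(A)=\mathbb E_{v\sim P}\ \mathbb E\big[\inf\{n:\mathrm{val}(A(n))=v\}\big].$$

Our lower bounds charge one try for a program of any size. In our algorithms, each try applies a single primitive to values already seen.

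Two classes of algorithms cover the earlier work.

- An algorithm is *blind* if its tries do not depend on the values it sees. All algorithms in Fijalkow et al. (2022) are blind.
- An algorithm is *best-first* if it finds $u\in V_S$ before $v\in V_S$ whenever some program of value $u$ is more likely than all programs of value $v$. This includes Heap Search, Bee Search and Eco Search with costs $-\log p_\rho$, with or without pruning.

**Benchmarks.** For a family $a$ of non-negative reals, let $Z(a)=\sum_i\sqrt{a_i}$. Someone who knew $P_T$ could list its values $v_1,v_2,\dots$ by decreasing probability, with loss $\mathcal L^*_T=\sum_i i\,P_T(v_i)$. They could also apply SQRT Sampling to $P_T$, with loss $Z(P_T)^2$. We set

$$\mathcal L^*=\max_T\mathcal L_T^*,\qquad \Lambda=\max_T Z(P_T)^2 .$$

With one non-terminal, $\mathcal L^*$ is the optimal loss for a known semantics. The two benchmarks are close: $\mathcal L^*\le\Lambda\le(1+\ln N)\mathcal L^*$ when each $V_T$ has at most $N$ elements (Arikan, 1996).

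**An example.** Consider the list programs

$$S\to^{1/6}\mathtt{cons0}(S),\qquad S\to^{1/6}\mathtt{cons1}(S),\qquad S\to^{1/6}\mathtt{snoc2}(S),\qquad S\to^{1/2}\mathtt{var},$$

run on the empty list. The three primitives prepend 0, prepend 1 and append 2. A value is a binary word of some length $l$ followed by $n-l$ twos, and it has probability $\frac12\binom nl6^{-n}$.

- By Cauchy–Schwarz, $\sum_l2^l\binom nl^{1/2}\le\sqrt{(n+1)5^n}$. Hence $Z(P)\le\sum_n\sqrt{(n+1)(5/6)^n}$, and $\Lambda$ is finite.
- A best-first algorithm finds lists by increasing length. The target has length $n$ with probability $2^{-n-1}$, and then it comes after the $2^n-1$ shorter binary words. The loss is at least $\sum_n\frac12=\infty$.
- Sampling from $\mathcal D$ has loss $\sum_vP(v)/P(v)=\infty$. SQRT Sampling is undefined, since $3/\sqrt6>1$.

Both of our algorithms have finite loss on this example.

**Main results.** A non-terminal $T$ is *tame* if $\sum_x\sqrt{\mathcal D(x)}<\infty$, where the sum is over programs generated from $T$. It is *wild* if $\sum_x\mathcal D(x)^s=\infty$ for some $s>1/2$. A PCFG is *non-degenerate* if every non-terminal is tame or wild. This excludes only series that diverge at $1/2$ and converge for all larger exponents.

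The *wild arity* $r$ is the largest number of wild arguments of a rule. If $r=0$, every non-terminal is tame and SQRT Sampling already has bounded loss. The example above has $r=1$. Constants in asymptotic notation depend only on the PCFG.

**Theorem 1.** *Fix a non-degenerate PCFG of wild arity $r\ge1$. For all large enough $\lambda$, the optimal worst-case loss $\inf_A\sup\mathcal L(A)$ over semantics with $\Lambda\le\lambda$ is as follows.*

| Class of algorithms | Optimal worst-case loss | Attained by |
|---|---|---|
| blind | $\infty$ | |
| best-first | $\infty$ | |
| deterministic | $\Theta(\lambda^{r})$ | Mass Search |
| randomised | $\Theta(\lambda^{(r+1)/2})$ | Batch Sampling |

Neither algorithm needs to know $\lambda$. The next theorem says when $\Lambda$ can be replaced by $\mathcal L^*$.

**Theorem 2.** *(a) For a non-degenerate PCFG with $r=1$, Mass Search and Batch Sampling have loss $O(\mathcal L^*)$.*

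*(b) There are a PCFG with one non-terminal and one binary primitive, and a constant $C$, such that every algorithm has unbounded loss over the semantics with $\mathcal L^*\le C$.*

**Two tools.** For countable families $a,b$ of non-negative reals, let $N_a(t)=\#\{i:a_i\ge t\}$ and

$$\langle a,b\rangle=\sum_{i,j}\min(a_i,b_j)=\int_0^\infty N_a(t)N_b(t)\,dt,\qquad\|a\|=\sqrt{\langle a,a\rangle}.$$

We write $a\otimes b$ for the family of all products $a_ib_j$.

**Lemma 1.**

1. *$\langle a,b\rangle\le\|a\|\|b\|$, and the norm of a disjoint union of families is at most the sum of their norms.*
2. *$\|ca\|=\sqrt c\,\|a\|$ for $c\ge0$. Moreover $\|a\|\le Z(a)$ and $\|a\otimes b\|\le\|a\|Z(b)$.*
3. *$\|P_T\|^2=2\mathcal L_T^*-1$.*

*Proof.* The norm of $a$ is the $L^2$ norm of $N_a$, so (1) follows from the Cauchy–Schwarz and Minkowski inequalities. The scaling in (2) is immediate. The two bounds follow by viewing $a$ as the union of its members, and $a\otimes b$ as the union of the families $b_ja$. For (3), exactly $2i-1$ pairs of indices have maximum $i$. ∎

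A *cell* is a tuple $e=(d,\rho,v_1,\dots,v_k)$ consisting of a depth, a rule and values for the arguments of the rule. A node of a program *occupies* $e$ if it has depth $d$, uses $\rho$, and has children of values $v_1,\dots,v_k$. The root has depth 0.

Let $\pi_d(\rho)$ be the expected number of nodes of depth $d$ using $\rho$ in a program drawn from $\mathcal D$. It is computed from the PCFG by a linear recurrence. The expected number of nodes occupying $e$ is

$$\mu_e=\pi_d(\rho)\prod_{i=1}^kP_{T_i}(v_i).$$

Let $\mu$ be the family of all $\mu_e$, and let $\kappa=\sum_{d,\rho}\sqrt{\pi_d(\rho)}$. Appendix A shows that $\kappa$ is finite.

**Lemma 2.** *We have $\|\mu\|\le\kappa\max_\rho\prod_iZ(P_{T_i})$. For a non-degenerate PCFG, $\|\mu\|=O(\Lambda^{r/2})$, and $\|\mu\|=O(\sqrt{\mathcal L^*})$ if $r=1$.*

*Proof.* By Lemma 1,

$$\|\mu\|\le\sum_{d,\rho}\sqrt{\pi_d(\rho)}\ \|P_{T_1}\otimes\dots\otimes P_{T_k}\|,$$

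and the last norm is at most $\prod_iZ(P_{T_i})$. If $T$ is tame, subadditivity of the square root gives $Z(P_T)\le\sum_x\sqrt{\mathcal D(x)}=O(1)$. If $T$ is wild, $Z(P_T)\le\sqrt\Lambda$. When a rule has only one wild argument $T$, Lemma 1(2) lets us use the factor $\|P_T\|\le\sqrt{2\mathcal L^*}$ in place of $Z(P_T)$. ∎

## 3 Enumerative methods and the Mass Search algorithm

Best-first search scores a value by its most likely program. Mass Search scores it by the total probability of the programs that are known to have this value.

The algorithm runs in rounds $j=0,1,\dots$ with threshold $\delta=2^{-j}$. A round works from the leaves up. For each depth $d$ and non-terminal $T$, it builds a table $Q_{d,T}$ that stores a mass and one representative program for each value found.

```
Round j of Mass Search, with δ = 2^(-j)
  choose h such that π_d(ρ) < δ for all d > h and all ρ
  start with all tables empty (every mass is 0)
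  for d = h down to 0:
    for each rule ρ : T → f(T_1,...,T_k):
      for each (v_1,...,v_k) with π_d(ρ) · ∏_i Q_{d+1,T_i}(v_i) ≥ δ:
        try f(x_1,...,x_k), where x_i represents v_i; let v be its value
        add p_ρ · ∏_i Q_{d+1,T_i}(v_i) to Q_{d,T}(v)
```

**Theorem 3.** *For every PCFG and every semantics, Mass Search has loss at most $5\|\mu\|^2$.*

Appendix B contains the proof and the analysis of the running time.

## 4 Sampling methods and the Batch Sampling algorithm

Round $j$ of Batch Sampling simulates $M=2^j$ independent draws from $\mathcal D$ without building the programs. It records only how many nodes occupy each cell, and it makes one try per occupied cell. A round has two passes.

The *downward pass* draws the number of nodes of each kind. It starts with $n_{0,S}=M$, and $n_{0,T}=0$ for $T\ne S$. At depth $d$, it splits $n_{d,T}$ among the rules from $T$ by a multinomial draw, which gives numbers $n_{d,\rho}$. Then $n_{d+1,T}$ is the total number of argument slots of non-terminal $T$ that these rules open. The pass ends when no slot is open.

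The *upward pass* fills urns $U_{d,T}$, starting from the deepest level. The urn $U_{d,T}$ receives $n_{d,T}$ balls labelled by values, stored as distinct values with multiplicities. For each rule $\rho:T\to f(T_1,\dots,T_k)$, the pass forms $n_{d,\rho}$ tuples, drawing the $i$th coordinate without replacement from $U_{d+1,T_i}$. For each *distinct* tuple, it tries $f$ on representatives of these values. It adds the resulting value to $U_{d,T}$ with the multiplicity of the tuple.

Appendix C proves that this simulates $M$ independent programs exactly. It also shows that a round with $t$ tries takes $O(t\log(t+1))$ operations, however large $M$ is.

**Theorem 4.** *For every PCFG and every semantics, Batch Sampling finds each value $v$ with $P(v)>0$ in at most $4\|\mu\|/\sqrt{P(v)}$ expected tries. Its loss is at most $4\|P\|\|\mu\|$.*

*Proof.* Round $j$ tries the cell $e$ with probability at most $\min(1,2^j\mu_e)$.

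Number the simulated programs consecutively across rounds, and let $\tau$ be the index of the first one with value $v$. Then $\mathbb E\tau=1/P(v)$. Round $j$ is reached only if $\tau\ge2^j$, and this event is independent of round $j$. The expected number of tries is therefore at most

$$\sum_e\mathbb E\sum_{j:\,2^j\le\tau}\min(1,2^j\mu_e)\ \le\ \sum_e\sum_{i\ge0}\mathbb E\min(1,2^{-i}\tau\mu_e)\ \le\ \frac1{P(v)}\sum_{i\ge0}\sum_e\min\big(P(v),2^{-i}\mu_e\big).$$

The first inequality lists the powers of two that are at most $\tau$ in decreasing order. The second is Jensen's inequality.

By Lemma 1, the last sum over $e$ is at most $2^{-i/2}\sqrt{P(v)}\,\|\mu\|$. Since $\sum_i2^{-i/2}=2+\sqrt2<4$, the first claim follows. Multiplying the displayed bound by $P(v)$ and summing over $v$ gives a loss of at most $\sum_i\langle P,2^{-i}\mu\rangle\le4\|P\|\|\mu\|$. ∎

The algorithm samples from $\mathcal D$ itself and takes no square roots. They arise from merging, because $\min(1,M\mu_e)\le\sqrt{M\mu_e}$.

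We have $\|P\|\le\sqrt\Lambda$ and $\|P\|\le\sqrt{2\mathcal L^*}$. Hence Theorems 3 and 4, together with Lemma 2, prove the upper bounds of Theorem 1 and prove Theorem 2(a).

They also give explicit bounds for the depth-bounded grammars used in practice. Suppose that programs have at most $h$ levels and that arities are at most $k$. Then the two losses are at most $5\kappa^2\Lambda^k$ and $4\kappa\Lambda^{(k+1)/2}$, where $\kappa^2\le h|R|\,\mathbb E|x|$ by Cauchy–Schwarz.

## 5 Lower bounds

To see where the exponents come from, imagine $N$ equally likely values and a primitive of arity $r$. Then $\Lambda$ is about $N$, and the table of the primitive has $N^r$ entries of weight about $N^{-r}$ each.

Against a deterministic algorithm, an adversary places one new value in the half of the table that is examined last. This value has constant probability and barely changes $\Lambda$. It takes about $N^r$ tries to find.

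A sampler would find that value at once. Against a sampler, the adversary scatters $m$ different new values, each in a single entry. They add $mN^{-r/2}$ to $Z(P)$, so the adversary can afford $m=N^{(r+1)/2}$. Their total probability is $mN^{-r}$, and a typical one takes about $N^r$ tries to find. The loss is about $m$.

Appendix D carries out both constructions inside an arbitrary fixed PCFG, using a pumping lemma for wild non-terminals. It proves the two theorems below, which complete Theorem 1, and it also proves Theorem 2(b).

**Theorem 5.** *If the PCFG has a wild non-terminal, there is a constant $C$ such that every blind algorithm and every best-first algorithm has unbounded loss over the semantics with $\Lambda\le C$.*

**Theorem 6.** *Suppose that some rule has $r\ge1$ wild arguments, and let $\lambda$ be large enough. For every randomised algorithm, some semantics with $\Lambda\le\lambda$ forces loss $\Omega(\lambda^{(r+1)/2})$. For every deterministic algorithm, some such semantics forces loss $\Omega(\lambda^r)$.*

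## 6 Discussion

### 6.1 Related work

The loss and the comparison between enumeration and sampling come from Fijalkow et al. (2022). For a known distribution they belong to the theory of guessing (Arikan, 1996; Huleihel et al., 2017).

Pruning by observational equivalence is due to Albarghouthi et al. (2013) and Udupa et al. (2013). It is combined with probabilistic guidance in Probe (Barke et al., 2020), Bee Search (Ameen and Lelis, 2023) and Eco Search (Matricon et al., 2025). The guarantees in this line of work concern the order of enumeration, completeness and delay. We know of no earlier bound on the loss in terms of the distribution of values.

The gap between the best derivation and the sum over derivations is familiar in parsing (Sima'an, 1996). Primožič et al. (2022) study how to compute such sums for algebraic expressions.

Our algorithms adapt known mechanisms. Adding the masses of merged hypotheses appears in prefix beam search (Hannun et al., 2014), and propagating mass above a threshold appears in local PageRank algorithms (Andersen et al., 2006). Carrying multiplicities in place of samples is used for autoregressive models by Barrett et al. (2022). Matching urns by hypergeometric draws is used for population protocols by Berenbrink et al. (2020).

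The analysis of the move-to-front rule shows that independent samples meet distinct values in an order whose loss is within a factor $\pi/2$ of optimal (Chung et al., 1988). That bound treats repeated values and subprograms as free, and their cost is the source of our exponents. Bressan et al. (2016) separate deterministic from Monte Carlo algorithms for a different problem, local PageRank ranking.

### 6.2 Contributions and Outlook

Once equivalent programs count as solutions, listing programs by decreasing probability is no longer optimal. The best worst-case loss is determined by one integer attached to the PCFG, and randomisation lowers its exponent from $r$ to $(r+1)/2$.

These results are theoretical, and we have run no experiments. The lower bounds treat primitives as black boxes, so they do not cover deduction from the target or the use of known algebraic laws. We also leave open the exact order of the loss for degenerate PCFGs, although Theorems 3 and 4 still apply to them.

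## A The size of a random program

We use the following standard fact about branching processes.

**Lemma 3.** *There is $\varepsilon>0$ such that $\sum_x\mathcal D(x)(1+\varepsilon)^{|x|}<\infty$ for the programs generated from each non-terminal.*

*Proof.* The expected sizes $u_T$ are finite, because every $T$ is reachable. They satisfy $u_T=1+\sum_\rho p_\rho\sum_iu_{T_i}$, where $\rho$ ranges over the rules from $T$. For small $\varepsilon$,

$$(1+\varepsilon)\sum_\rho p_\rho\prod_i(1+2\varepsilon u_{T_i})=1+2\varepsilon u_T-\varepsilon+O(\varepsilon^2)\le1+2\varepsilon u_T .$$

By induction on $h$, the sum in the statement, restricted to programs from $T$ of height at most $h$, is at most $1+2\varepsilon u_T$. ∎

Since $\pi_d(\rho)\le\mathbb E\big[|x|\mathbf 1_{|x|>d}\big]$, the numbers $\pi_d(\rho)$ decay exponentially in $d$. Hence $\kappa<\infty$.

## B Mass Search

### B.1 Proof of Theorem 3

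Fix a round with threshold $\delta$. For a cell $e=(d,\rho,v_1,\dots,v_k)$, put

$$\hat\mu_e=\pi_d(\rho)\prod_iQ_{d+1,T_i}(v_i),$$

where $Q_{d,T}=0$ for $d>h$. The round tries $e$ if and only if $\hat\mu_e\ge\delta$. This also holds for $d>h$, where both conditions fail.

Call a node *covered* if it and all its descendants occupy tried cells. By downward induction on $d$, the mass $Q_{d,T}(v)$ is the probability that a random program from $T$, placed at depth $d$, has value $v$ and a covered root. In particular $Q_{d,T}\le P_T$, so $\hat\mu_e\le\mu_e$. The round therefore makes at most $N_\mu(\delta)$ tries.

Draw the target program from $\mathcal D$. If its root is covered, the round finds its value. Otherwise some node occupies an untried cell, and all children of a deepest such node are covered. The expected number of nodes that occupy $e$ and have only covered children is $\hat\mu_e$. So the round fails with probability at most

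$$\sum_{e\text{ untried}}\hat\mu_e\le\sum_e\min(\delta,\mu_e).$$

Thus round $j$ is reached with probability at most $\sum_{e'}\min(2^{1-j},\mu_{e'})$. This is also true for $j=0$, since the cells of depth 0 have total weight 1. It follows that

$$\mathcal L\le\sum_e\ \sum_{j:\,2^{-j}\le\mu_e}\ \sum_{e'}\min(2^{1-j},\mu_{e'}).$$

For fixed $e$, list the thresholds $2^{-j}\le\mu_e$ in decreasing order, starting from index 0. The threshold of index $i$ is at most $2^{-i}\mu_e$. By Lemma 1,

$$\mathcal L\le\sum_{i\ge0}\langle2^{1-i}\mu,\mu\rangle\le(2+2\sqrt2)\|\mu\|^2\le5\|\mu\|^2.\qquad∎$$

### B.2 Complexity analysis

We count arithmetic operations, comparisons of values and applications of primitives at unit cost, and we store programs with shared subprograms. By Appendix A, we may take $h=O(j+1)$.

In a round with $t$ tries, the tables have at most $t$ entries in total. Sort each finished table by decreasing mass. A prefix $(v_1,\dots,v_i)$ extends to a tuple that meets the threshold exactly when its extension by the heaviest entries does. Nested loops that stop at the first failing prefix therefore list the tuples in constant time each. The round takes $O(j+1+t\log(t+1))$ operations.

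## C Batch Sampling

### C.1 Correctness proof

**Lemma 4.** *The cells tried in a round, with their multiplicities, are distributed as the cells occupied by the nodes of $M$ independent programs drawn from $\mathcal D$.*

*Proof.* Generate the $M$ programs together, level by level. The rules at depth $d$ open $n_{d+1,T}$ slots of non-terminal $T$, and each slot receives an independent rule. These choices are exchangeable. The law of the forest is therefore unchanged if we first create $n_{d+1,T}$ nodes with independent rules, and then attach them to the slots by a uniformly random bijection.

The numbers of nodes using each rule do not depend on the bijections, and they are what the downward pass draws. Given these numbers, the bijections are independent and uniform, so we may reveal them from the deepest level upwards. When we attach the nodes of depth $d+1$, their values are already determined. Revealing the bijection slot by slot then amounts to drawing these values without replacement, as the upward pass does. ∎

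### C.2 Complexity analysis

Like Berenbrink et al. (2020), we treat the generation of a binomial or hypergeometric variate as a constant-time operation. Consider a round with $t$ tries. Every non-empty level causes a try, so the downward pass takes $O(t)$ operations.

Each urn contains at most $t$ distinct values. Store them at the leaves of a balanced binary tree whose nodes record the number of balls below them. To remove $m$ random balls, split $m$ between the two children of the root by a hypergeometric variate. Then recurse only into children that receive a positive number. This takes $O(\log(t+1))$ operations per distinct value returned.

Form the tuples for a rule one coordinate at a time, with one such removal for each distinct prefix. The number of distinct prefixes of any length is at most the number of distinct tuples. The round therefore takes $O(t\log(t+1))$ operations.

## D Proofs of the lower bounds

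### D.1 Three ingredients

A *context* $c$ from $T$ to $U$ is a program from $T$ with one hole of non-terminal $U$. Its size and its probability $\mathcal D(c)$ are computed from its rules, so $\mathcal D(c[y])=\mathcal D(c)\mathcal D(y)$. A *tail* of $c$ is its subtree at a node on the path from the root to the hole, both ends included. A *side program* of $c$ is a subtree that does not contain the hole. The *profile* of a program or context is the vector that counts its uses of each rule.

For a set $F$ of programs, let $Z(F)=\sum_{x\in F}\sqrt{\mathcal D(x)}$. Call $F$ *closed* if it contains all subprograms of its members. The first ingredient is the semantics attached to a closed set $F$:

$$\mathrm{val}_F(x)=\begin{cases}x&\text{if }x\in F,\\ \bot_T&\text{if }x\notin F\text{ is generated from }T.\end{cases}$$

A primitive returns the assembled program if all its arguments are programs and the result lies in $F$, and it returns $\bot_T$ otherwise. This semantics satisfies $\Lambda\le(1+Z(F))^2$.

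The second ingredient is a pumping lemma. We write $[b]=\{1,\dots,b\}$.

**Lemma 5.** *Let $T$ be wild. There are an integer $b$, reals $q,\theta_0,C>0$ and distinct programs $x_w$ from $T$, indexed by the words $w$ over $[b]$, with the following properties.*

1. *We have $q<1<b\sqrt q$, and some integer lies strictly between $1/(bq)$ and $1/\sqrt q$.*
2. *The $b^n$ programs in $B_n=\{x_w:|w|=n\}$ have the same size, which increases with $n$, and the same probability $\theta_0q^n$.*
3. *Let $W_1,W_2,\dots\subseteq[b]$ have $\gamma$ elements each. The subprograms of the $x_w$ with $w\in W_1\times\dots\times W_m$ and $m\le n$ form a set $F$ with $Z(F)\le C\sum_{m=0}^n(\gamma\sqrt q)^m$.*

*Proof.* Call a non-terminal *divergent* if $\sum_x\mathcal D(x)^s=\infty$ over its programs, where $s>1/2$ is chosen so that $T$ is divergent. Among the divergent non-terminals reachable from $T$, choose $U$ whose set of reachable non-terminals is minimal for inclusion. Every divergent non-terminal reachable from $U$ can then reach $U$.

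Cut each program from $U$ at a deepest node whose non-terminal $U'$ is divergent. The lower part is a rule applied to programs from non-divergent non-terminals, and the sum of $\mathcal D(y)^s$ over all such parts $y$ is finite. So for some divergent $U'$, the sum $\sum_c\mathcal D(c)^s$ over contexts from $U$ to $U'$ is infinite. Composing with a fixed context from $U'$ to $U$, we get the same for contexts from $U$ to $U$.

Group the contexts from $U$ to $U$ by profile. Contexts in one group have the same size and the same probability. Suppose that every group of probability $q$ had at most $q^{-1/2}$ members. Then $\sum_c\mathcal D(c)^s$ would be at most the sum of $q^{s-1/2}$ over all groups. That sum is finite: there are polynomially many profiles of each size, and $q$ decays exponentially with the size by Lemma 3. This is a contradiction. Hence some group $c_1,\dots,c_b$, of size $\ell$ and probability $q$, has $b\sqrt q>1$. In particular $b\ge2$ and $\ell\ge1$.

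Fix a context $c_0$ from $T$ to $U$, and a program $y_0$ from $U$ with $|y_0|>\ell$. For $w$ of length $n$, define

$$x_w=c_0[c_{w_n}[\cdots c_{w_1}[y_0]\cdots]].$$

If $|y|>\ell$, we can recover $i$ and $y$ from $c_i[y]$: descend from the root to the largest child until the size has dropped by $\ell$. So the $x_w$ are distinct, and (2) holds.

The probability of $B_n$ is at most 1 for every $n$, so $bq\le1$ and $q<1$. Replacing the $c_i$ by all their $t$-fold compositions replaces $(b,q)$ by $(b^t,q^t)$. Since $q^{-t/2}-(bq)^{-t}\to\infty$, a large $t$ gives (1).

For (3), each subprogram is of one of two kinds. It may belong to the fixed finite set of side programs of $c_0,\dots,c_b$ and subprograms of $y_0$. Otherwise it is $c'[c_{w_m}[\cdots c_{w_1}[y_0]\cdots]]$, where $c'$ is one of finitely many tails, $m\le n$ and $w\in W_1\times\dots\times W_m$. For each $m$ there are $O(\gamma^m)$ such programs, each of probability at most $q^m$. ∎

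The third ingredient bounds the time needed to find a hidden subset.

**Lemma 6.** *Let $K$ be a uniformly random $m$-element subset of a finite set $E$. Suppose that each program tests at most one element of $E$, and that its value depends on $K$ only through whether that element is in $K$. For every algorithm, the times at which the elements of $K$ are first tested have expected sum at least $m|E|/2$.*

*Proof.* Fix the random bits of the algorithm. List $E$ in the order of first tests, followed by the untested elements in a fixed order. Each entry of this list is determined by which earlier entries lie in $K$. So the set of positions of $K$ in the list determines $K$, and it is therefore a uniformly random $m$-element subset of $[|E|]$. The positions have expected sum $m(|E|+1)/2$, and no element is tested at a time smaller than its position. ∎

### D.2 Proof of Theorem 5

Every non-terminal is reachable from $S$, so $S$ is wild. Apply Lemma 5 to $S$, and take an integer $\gamma$ with $1/(bq)<\gamma<1/\sqrt q$. Note that $\gamma<b$.

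Given subsets $W_1,W_2,\dots$ of $[b]$ of size $\gamma$, let $X_n=\{x_w:w\in W_1\times\dots\times W_n\}$. Let $F$ be the set of all subprograms of members of $\bigcup_nX_n$. Since $\gamma\sqrt q<1$, Lemma 5(3) gives $Z(F)=O(1)$, uniformly in the choice of the $W_i$.

*Blind algorithms.* Choose the $W_i$ independently and uniformly, and use the semantics $\mathrm{val}_F$. Each $x\in B_n$ lies in $X_n$ with probability $(\gamma/b)^n$, and in that case it is the only program with its value. The tries of the algorithm are independent of $F$. The times at which it first tries the $b^n$ members of $B_n$ sum to at least $b^{2n}/2$. The average loss is therefore at least

$$\sum_n(\gamma/b)^n\,\theta_0q^n\,\frac{b^{2n}}2=\frac{\theta_0}2\sum_n(\gamma bq)^n=\infty .$$

*Best-first algorithms.* Fix any choice of the $W_i$. Give $x$ the value consisting of $\mathrm{val}_F(x)$ and the profile of $x$. This is a semantics, since profiles add up.

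For each $T$, the quantity $Z(P_T)$ is at most $Z(F)$ plus the sum, over profiles, of the square root of the probability of the profile. This sum is finite by Lemma 3, because there are polynomially many profiles of each size. So $\Lambda=O(1)$.

Programs with the same value now have the same probability. A best-first algorithm must therefore find the $\gamma^{n-1}$ distinct values of $X_{n-1}$ before the value of any member of $B_n$. The target program lies in $B_n$ with probability $\theta_0(bq)^n$. The loss is at least $\sum_{n\ge1}\theta_0(bq)^n\gamma^{n-1}=\infty$. ∎

### D.3 Proof of Theorem 6

Let $T\to f(T_1,\dots,T_k)$ have $r$ wild arguments. Fix a context $c$ from $S$ to $T$, and let $z$ be large.

For each wild $T_i$, apply Lemma 5. The numbers $Z(B_n)=\sqrt{\theta_0}\,(b\sqrt q)^n$ form an increasing geometric progression, so we can choose $Y_i=B_n$ with $Z(Y_i)=\Theta(z)$. By Lemma 5(3) with $\gamma=b$, the subprograms of the members of $Y_i$ also contribute $O(z)$. For each other argument, let $Y_i$ consist of one fixed program from $T_i$. Put

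$$E=\{f(y_1,\dots,y_k):y_i\in Y_i\}.$$

All members of $E$ have the same size. All programs $c[y]$ with $y\in E$ have the same probability $\theta$, and

$$|E|\sqrt\theta=\Theta(z^r).$$

Let $F_0$ consist of the side programs of $c$ and all subprograms of members of the $Y_i$. Then $F_0$ is closed and $Z(F_0)=O(z)$. For large $z$, every member of $F_0$ is smaller than the members of $E$. For $K\subseteq E$, the set

$$F_K=F_0\cup\{c'[y]:c'\text{ a tail of }c,\ y\in K\}$$

is closed, and $Z(F_K)=O(z+|K|\sqrt\theta)$.

Say that a program *tests* $y\in E$ if it equals $c'[y]$ for some tail $c'$ of $c$. Its size determines $c'$, so it tests at most one element. Its value under $\mathrm{val}_{F_K}$ depends on $K$ only through whether that element is in $K$.

*Randomised algorithms.* Let $m=\min(|E|,\lfloor z/\sqrt\theta\rfloor)$. Since $r\ge1$, we have $m\sqrt\theta=\Theta(z)$. Choose $K$ uniformly among the $m$-element subsets of $E$, and use $\mathrm{val}_{F_K}$. Then $\Lambda=O(z^2)$.

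For $y\in K$, the value $c[y]$ has probability $\theta$ and can be found only by testing $y$. By Lemma 6, the average loss is at least

$$\frac{\theta m|E|}2=\frac{(m\sqrt\theta)(|E|\sqrt\theta)}2=\Omega(z^{r+1}).$$

Some choice of $K$ gives at least this loss.

*Deterministic algorithms.* Run the algorithm for $\lfloor|E|/2\rfloor$ tries under $\mathrm{val}_{F_0}$, and let $K$ be the set of elements of $E$ that it has not tested. Then $|K|\ge|E|/2$. Modify $\mathrm{val}_{F_K}$ by giving all programs $c'[y]$ with $y\in K$ a common value $c'[\star]$, one for each tail $c'$.

This is still a semantics. Indeed, a member of $F_K$ can contain an element of $K$ only in the hole of a tail. So replacing one element of $K$ by another inside any program preserves membership in $F_K$ and preserves the modified value. We have added only $O(1)$ values to those of $\mathrm{val}_{F_0}$, so $\Lambda=O(z^2)$.

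Under this semantics, the first $\lfloor|E|/2\rfloor$ tries receive the same answers as before. None of them has the value $c[\star]$, which has probability $\theta|K|$. The loss is at least $\theta|E|^2/4=\Omega(z^{2r})$.

In both cases, taking $z$ to be a small enough constant multiple of $\sqrt\lambda$ completes the proof. ∎

### D.4 Proof of Theorem 2(b)

Use the PCFG

$$S\to^{3/8}\mathtt{var},\qquad S\to^{1/4}g_0(S),\qquad S\to^{1/4}g_1(S),\qquad S\to^{1/8}f(S,S).$$

A node has $3/4$ children on average, so the expected size is finite.

Let $J=4^h$ with $h\ge1$. For $0\le n\le J$, let $Y_n$ be the set of $2^n$ programs obtained by applying $n$ unary primitives to $g_0^h(\mathtt{var})$. Each has probability $\frac38\,4^{-n}/J$. For $J/2\le n\le J$, put

$$E_n=\{f(y,y'):y\in Y_i,\ y'\in Y_{n-i},\ 0\le i\le n\}.$$

This set has $(n+1)2^n$ members, each of probability $\theta_n=\frac9{512}4^{-n}/J^2$.

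Choose independently uniform subsets $K_n\subseteq E_n$ of size $2^n\sqrt J$. Let $F$ consist of the sets $Y_n$, the sets $K_n$ and the programs $g_0^i(\mathtt{var})$ with $i<h$. This set is closed, and we use $\mathrm{val}_F$.

Let $a$ be the family of probabilities of the programs in the $Y_n$ and the $K_n$. A member of $Y_n$ has probability at least $t$ only if $2^n\le1/\sqrt{Jt}$. A member of $K_n$ has probability at least $t$ only if $2^n\le1/(J\sqrt t)$. Summing two geometric series gives $N_a(t)\le4/\sqrt{Jt}$. Moreover, $N_a$ is constant on $(0,\theta_J]$ and vanishes beyond 1. Hence

$$\|a\|^2\le\frac{16}J\Big(1+\ln\frac1{\theta_J}\Big)=O(1).$$

The remaining values, $\bot_S$ and the $g_0^i(\mathtt{var})$, add at most $1+\sum_i2^{-i}\le3$ to the norm. By Lemma 1, $\mathcal L^*$ is bounded independently of $J$.

Say that a program tests an element of $E_n$ if it equals that element. Apply Lemma 6 to each $K_n$, conditionally on the others. The average loss of any algorithm is at least

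$$\sum_{n=J/2}^J\frac{\theta_n|K_n||E_n|}2=\frac9{1024}\sum_{n=J/2}^J\frac{n+1}{J^{3/2}}=\Omega(\sqrt J),$$

which is unbounded as $J$ grows. ∎
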